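\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\bf Exactly Distribution Free Tests of Conditional Independence: Existence and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the conditional independence of $X$ and $Y$ given $Z$ can be tested by a statistic, possibly randomized, whose null distribution is known exactly at a finite sample size. The density of $Z$ is unknown, and the positive conditional densities of $X$ and of $Y$ range over two given models. We assume that the model of a real variable is convex and invariant under increasing transformations, and that the model of a categorical variable is connected by analytic paths.
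(a) A nontrivial exact test exists if and only if one of the two models satisfies a conditional moment restriction that is linear in a finite dimensional parameter.
(b) For a real variable, this means that on a set of positive measure the conditional distribution functions are linear combinations of finitely many known functions of $Z$. For binary regression with an analytic link and bounded, absolutely continuous covariates, it means that the link is rational.
(c) At a null law where the moment function is unique up to scale, exact tests attain the limiting Neyman--Pearson power against each bounded local alternative that preserves the margins and acts through that function.
(d) If the conditional distribution function of $X$ is linear in known bounded functions of $Z$, the limiting null distribution of the test of Cai, Li and Zhang can be attained at every sample size. Our statistic is asymptotically equivalent to the oracle version of theirs when the design is nonsingular and the Rosenblatt transforms are continuous and consistently estimable.
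\end{abstract}

\noindent{\it Key words: Completeness, conditional independence, distribution free, Rosenblatt transform, similar test.}

\section{Introduction}

Constraint-based causal discovery proceeds through tests of
\[
H_0: X\ci Y\mid Z,
\]
and calibrating these tests is a central difficulty. \citet{cai} showed that, for continuous data, $H_0$ is equivalent to the mutual independence of the transforms $U=F_{X\mid Z}(X\mid Z)$, $V=F_{Y\mid Z}(Y\mid Z)$ and $W=F_Z(Z)$ of \citet{rosenblatt}. They built an index on these transforms, and derived a limiting null distribution for its estimator that is the same for all sufficiently smooth populations. If the transforms were observed, their test would be distribution free at every sample size, like a rank test of independence. The transforms have to be estimated, so the guarantee is asymptotic. We ask which assumptions permit an exact guarantee, and how much power it costs.

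Earlier work treats particular cases. When $Z$ is continuous and nothing is assumed, no valid test has power \citep{shah}. Under smoothness or estimation rate conditions, there are tests with asymptotic calibration or with bounds on the excess Type I error \citep{neykov,kim,he,chen}. Exact tests are available when $Z$ is discrete, when the law of $X$ given $Z$ is known \citep{candes,berrett}, when its model has a sufficient statistic on which one can usefully condition \citep{huang}, and in linear models with exchangeable errors \citep{lei}. Conditioning fails in logistic regression with continuous covariates, because the sufficient statistic determines the data; see \citet{barber}, who developed an approximate remedy. The classical theory of similar tests \citep{lehmann,linnik} expresses their existence through bounded completeness, but leaves completeness to be decided model by model. We know of no earlier characterization of the regression models that admit an exact test.

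We give such a characterization for two broad classes of models with positive densities, when the density of $Z$ is unknown. For a real variable, the model is convex and invariant under increasing transformations. For a categorical variable, any two members of the model are joined by an analytic path. Within these classes, a nontrivial exact test exists if and only if the model of $X$, or that of $Y$, satisfies a restriction
\begin{equation}\label{restriction}
E\{\theta_1w_1(X,Z)+\cdots+\theta_dw_d(X,Z)\mid Z\}=0 .
\end{equation}
Here $w_1,\ldots,w_d$ are known, bounded and linearly independent, and $\theta\neq0$ may depend on the unknown law. No sufficient statistic or group structure is needed.

The criterion and the accompanying constructions have the following consequences.
(a) For real variables in the class above, exactness requires the conditional distribution functions of one variable to lie in a fixed finite dimensional space on some set of values of $Z$ of positive measure. Thus the asymptotic result of \citet{cai} has no finite sample counterpart under smoothness alone.
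(b) Binary regression with an analytic link and bounded, absolutely continuous covariates obeys a zero--one law when the law of $Y$ given $Z$ is unrestricted. If the link is not rational, every exact test is powerless. If it is rational, then at every null law with nonzero slope, exact tests attain the limiting Neyman--Pearson power in each bounded direction that preserves the margins.
(c) When $F_{X\mid Z}$ is linear in known bounded functions of $Z$, the limiting law of \citet{cai} becomes an exact null distribution. The resulting test is consistent and has the local power of the test based on the true $(U,V,W)$. These power statements need a nonsingular design and consistent estimators of continuous transforms, but no rate of convergence.
(d) The positive results rest on a general calibration theorem. A nondegenerate U-statistic with a bounded kernel whose mean vanishes throughout a null hypothesis can be replaced, at no first order cost, by a randomized statistic that is exactly standard normal throughout that hypothesis.

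Several ingredients are borrowed. Unbiased estimators of zero go back to \citet{halmos} and \citet{hoeffding77}, and related annihilation arguments appear in functional differencing \citep{bonhomme}. Unbiased estimators of determinants and other polynomials are used to test algebraic constraints \citep{sturma} and to debias least squares \citep{derezinski}. Our calibration adapts the hedging proof of the central limit theorem in \citet{shafer} and the pathwise calculus of \citet{follmer}. For the mean of a bounded variable, conservative finite sample procedures were given by \citet{romano}, who also obtained efficiency, and by \citet{waudby}. Here the whole null distribution is exact.

Section 2 gives the characterization and the efficiency results. Section 3 treats multivariate data and binary regression. Section 4 gives an application to causal discovery, and Section 5 discusses the scope of the results. The proofs are in Section 6.

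\section{Methodology}

Each of $X$ and $Y$ takes values either in a finite set with at least two points or in a Euclidean space. We write $dx$ and $dy$ for counting or Lebesgue measure accordingly. Fix a probability measure $\nu$ on a Euclidean space, with support $\mathcal Z$. A \emph{model} $\cM$ is a nonempty set of strictly positive conditional densities $f(x\mid z)$, $z\in\mathcal Z$. Let $\cN$ be a model of conditional densities $q(y\mid z)$. The null family $\cP_0$ consists of the laws with density
\[
f(x\mid z)\,q(y\mid z)\,\pi(z),\qquad f\in\cM,\ q\in\cN,
\]
where $\pi$ is an arbitrary density with respect to $\nu$. We observe independent copies $O_1,\ldots,O_n$ of $O=(X,Y,Z)$.

A test $\phi$ with values in $[0,1]$ gives the probability of rejection. For $0<\alpha<1$, we call it \emph{exact} if $E_P\phi=\alpha$ for all $P\in\cP_0$. We call it \emph{trivial} if $E_Q\phi=\alpha$ for every law $Q$ with a density relative to $dx\,dy\,d\nu$. Any statistic with a fixed null distribution produces exact tests.

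An \emph{annihilator} of $\cM$ of order $n$ is a bounded measurable function $g$ such that, for each $f\in\cM$,
\begin{equation}\label{annihilator}
\int g(x_1,z_1,\ldots,x_n,z_n)\prod_{i=1}^nf(x_i\mid z_i)\,dx_1\cdots dx_n=0\quad\text{for $\nu^n$-almost all }(z_1,\ldots,z_n).
\end{equation}
The model is \emph{complete} if all its annihilators, of all orders, vanish almost everywhere. We start from the following form of the classical link between completeness and similarity.

\begin{proposition}\label{prop}
If $\cM$ and $\cN$ are both complete, then every exact test is trivial, for every $n$. The model of all positive conditional densities is complete when $\nu$ has no atoms.
\end{proposition}

\subsection{Existence of an exact test}

We say that $\cM$ satisfies a \emph{linear restriction} if there is a finite dimensional space $\cH$ of bounded functions $w(x,z)$ with the following property: for every $f\in\cM$, some nonzero $w\in\cH$ has $E_f\{w(X,Z)\mid Z\}=0$. Functions that agree almost everywhere are identified. In a basis of $\cH$, this is (\ref{restriction}).

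A model with a single member satisfies a restriction with $d=1$. If $z_0$ is an atom of $\nu$, every model satisfies one, spanned by $\ind(z=z_0)$ and $\ind(z=z_0)\ind(x\in A)$ for a set $A$ that, like its complement, has positive measure. For binary $X$ and bounded scalar $Z$, the linear probability model satisfies one with basis $(x,1,z)$. The model with odds linear in $z$ satisfies one with basis $\{x,1-x,(1-x)z\}$.

A restriction yields a test at once. Let $w_1,\ldots,w_d$ be a basis of $\cH$, let $a_1,\ldots,a_d$ be bounded functions of $(y,z)$, and put
\begin{equation}\label{det}
g(o_1,\ldots,o_d)=\det\{a_i(y_i,z_i)\,w_j(x_i,z_i)\}_{i,j=1}^d .
\end{equation}
Under $H_0$, the rows are independent given all the $(Y_i,Z_i)$, and their conditional means are orthogonal to the same vector $\theta\ne0$. Hence $E(g)=0$, and $\alpha+\gamma g$ is an exact test for small $\gamma$. Our first theorem shows that an exact test can exist only when this construction is available. We use the following conditions.

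\medskip
\noindent\textit{Condition} 1. The variable $X$ is real and $\cM$ is convex. If $f\in\cM$ and $T$ is an increasing diffeomorphism of $\R$, then the conditional density of $T(X)$ given $Z$ belongs to $\cM$.

\medskip
\noindent\textit{Condition} 2. The variable $X$ takes finitely many values. Any two members of $\cM$ are joined by a path $(f_t)_{0\le t\le1}$ in $\cM$ such that $t\mapsto f_t(x\mid z)$ is real analytic for every $(x,z)$.

\medskip
The invariance in Condition 1 is shared by the index of \citet{cai}. Condition 2 covers all convex models, and all analytic parametrizations over a convex parameter set.

\begin{theorem}\label{main}
Suppose that each of $\cM$ and $\cN$ satisfies Condition 1 or Condition 2.

(1) If neither model satisfies a linear restriction, then every exact test is trivial, for every $n$.

(2) If one of them satisfies a linear restriction of dimension $d$, then for every $n\ge d$ there is an exact test whose power exceeds $\alpha$ at some law with conditional margins in $\cM$ and $\cN$.
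\end{theorem}

Every null law is a limit in total variation of alternatives with the same margins. An unbiased test must therefore be exact, and part (1) also rules out nontrivial unbiased tests. For real variables the criterion takes a simple form.

\begin{theorem}\label{real}
Under Condition 1, $\cM$ satisfies a linear restriction if and only if there is a set $E$ with $\nu(E)>0$ on which the functions $z\mapsto F_f(x\mid z)$, $x\in\R$, $f\in\cM$, span a finite dimensional subspace of $L^1(E,\nu)$. Here $F_f$ is the conditional distribution function of $f$.
\end{theorem}

For example, let $\nu$ be uniform on $[0,1]$. Let both models require the derivatives of $F(x\mid z)$ in $z$, up to a given order, to be bounded by a given positive constant. These models satisfy Condition 1, and the span in Theorem \ref{real} contains all polynomials. Every exact test is therefore trivial. Since $E_P\phi$ is continuous in $\pi$, the conclusion persists if only smooth positive densities $\pi$ are allowed.

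\subsection{Asymptotic properties}

The test $\alpha+\gamma g$ has little power. We now show how to keep exactness without losing efficiency. The method applies to any family $\cP$ of laws of $O$.

A \emph{null kernel} of order $m$ is a bounded function $g$ with $E_Pg(O_1,\ldots,O_m)=0$ for all $P\in\cP$. Its influence function at $P$ is
\[
D_Pg(o)=\sum_{i=1}^mE_P\{g(O_1,\ldots,O_m)\mid O_i=o\}.
\]
The procedure below uses an integer $K$, specified afterwards. Put $\delta=1/K$ and $L=K^K$.

\begin{enumerate}
\item Use the first $\lfloor n^{1/2}\rfloor$ observations to choose null kernels $\wh g_1,\wh g_2,\ldots$ of order $m$, with bounds $M_j\ge\sup|\wh g_j|$. Replace $\wh g_j$ by zero if $M_j>K$. Cut the remaining sample into blocks of size $k=\lfloor n^{1/8}\rfloor$. For each block, let $\eta\in\R^K$ be $k^{1/2}$ times the vector of U-statistics of $\wh g_1,\ldots,\wh g_K$.

\item Let $\wh\Sigma$ be the average of $\eta\eta\T$ over $B_0=\lfloor n^{1/2}\rfloor$ of the blocks. Let $RR\T=\wh\Sigma+\delta I$ be the Cholesky factorization, with $R$ lower triangular. Index the other blocks by $b=1,\ldots,B$, and put
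\[
\xi_b=B^{-1/2}R^{-1}\eta_b,\qquad S_b=\sum_{i\le b}\xi_i,\qquad Q_b=\sum_{i\le b}\xi_i\xi_i\T .
\]
Let $b^*$ be the first $b$ at which $Q_b\preceq I$ fails, or $B$ if there is none.

\item Divide $\R$ into $K$ intervals of equal probability under $N(0,1+2\delta)$, and let $C_1,\ldots,C_L\subset\R^K$ be their products. Let $u_l(s,Q)$ be the probability of $C_l$ under $N\{s,(1+2\delta)I-Q\}$. Put
\begin{equation}\label{hedge}
p_l=\frac1L+(1-\delta)\sum_{b=1}^{b^*}\nabla_su_l(S_{b-1},Q_{b-1})\T\xi_b .
\end{equation}

\item Draw $l$ from $(p_1,\ldots,p_L)$. Draw $(N_1,\ldots,N_K)$ from $N(0,I)$ conditioned on $(1+2\delta)^{-1/2}C_l$. Draw $N_j$, $j>K$, as independent standard normal variables.
\end{enumerate}

Let $\tau=K^2(k/B)^{1/2}$, and let $c_K$ be the constant in (\ref{taylor}) below. We take $K$ to be the largest integer in $[2,\log n]$ for which
\begin{equation}\label{chooseK}
\tau^2\le\delta,\qquad 2Kc_K\tau\le\delta/L .
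\end{equation}
This choice depends only on $n$, and $K\to\infty$. If there is no such integer, or if $k<m$ or $B<B_0$, all the $N_j$ are drawn as independent standard normal variables.

\begin{theorem}\label{calibration}
The numbers (\ref{hedge}) form a probability vector for every sample, and the following hold.

(1) For every $n$ and every $P\in\cP$, the variables $N_1,N_2,\ldots$ are independent and standard normal.

(2) Fix $P\in\cP$ and $J$. Suppose that, for $j\le J$, $M_j=O_P(1)$ and $\|D_P\wh g_j-s_j\|_{L^2(P)}\to0$ in probability, where $s_1,\ldots,s_J$ are linearly independent. Let $\wt s_1,\ldots,\wt s_J$ be their Gram--Schmidt orthonormalization. Then
\[
N_j=n^{-1/2}\sum_{i=1}^n\wt s_j(O_i)+o_P(1),\qquad j\le J .
\]

(3) Let $P$ be any law. Suppose that, for some $j$, $M_j=O_P(1)$ and $\int\wh g_j\,dP^m$ converges in probability to a nonzero constant. Then $\max_{i\le j}|N_i|\to\infty$ in probability.
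\end{theorem}

Part (2) shows that the randomization is asymptotically negligible. The theorem is not specific to conditional independence. For instance, it gives exactly similar versions of the usual large sample tests that Kendall's tau is zero, or that a bounded variable has a given mean.

We first apply it to the kernel (\ref{det}). We call $P_0\in\cP_0$ \emph{regular} for $\cH$ if the functions $w\in\cH$ with $E_{P_0}(w\mid Z)=0$ form a line. Let $\varepsilon(x,z)$ span this line. Write $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{power}
Suppose that $\cM$ satisfies a linear restriction $\cH$ and that $P_0$ is regular for $\cH$. Let $h(y,z)$ be bounded, with $E_{P_0}(h\mid Z)=0$ and $\sigma^2=E_{P_0}(\varepsilon^2h^2)>0$. Put $dP_n=(1+n^{-1/2}\varepsilon h)\,dP_0$. There are tests $\phi_n$, exact for every $n$ whatever the model $\cN$, such that
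\[
E_{P_n}\phi_n\to\Phi(\sigma-z_\alpha).
\]
This is the limiting power of the most powerful level $\alpha$ test of the single law $P_0$ against the single law $P_n$.
\end{theorem}

The test in Theorem \ref{power} is directed at $(P_0,h)$. We next construct an omnibus test. Let $X$ be real, let $Y$ and $Z$ be random vectors, and consider the model suggested by Theorem \ref{real},
\begin{equation}\label{linear}
\Pr(X\in\cdot\mid Z=z)=\sum_{r=1}^D\psi_r(z)\mu_r(\cdot).
\end{equation}
The vector $\psi=(\psi_1,\ldots,\psi_D)\T$ is known and bounded, and the $\mu_r$ are unknown finite signed measures. Examples are conditional distribution functions that are polynomials, or splines with fixed knots, in a bounded $z$, with coefficients that are unknown functions of $x$.

Let $U=F_{X\mid Z}(X\mid Z)$. Let $V$ and $W$ be the coordinatewise Rosenblatt transforms of $Y$ given $Z$ and of $Z$. Put $\kappa(u,u')=\exp(-\|u-u'\|_1)$, and let $\bar\kappa$ be $\kappa$ centered in each argument under the uniform law on the unit cube. Mercer's theorem gives
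\[
H(u,v,w;u',v',w')=\bar\kappa(u,u')\bar\kappa(v,v')\kappa(w,w')=\sum_j\lambda_je_j(u,v,w)e_j(u',v',w'),
\]
with $\lambda_j>0$, $\sum_j\lambda_j<\infty$, and continuous orthonormal $e_j$. Up to a constant factor, the index of \citet{cai} is $\rho=\sum_j\lambda_j\{Ee_j(U,V,W)\}^2$. When the conditional distribution functions defining the transforms are continuous, $\rho=0$ if and only if $H_0$ holds \citep[Sections 2.1 and 3.1]{cai}. The oracle statistic is
\[
T_n^{\rm or}=n^{-1}\sum_{i,i'}H(U_i,V_i,W_i;U_{i'},V_{i'},W_{i'}).
\]

For a bounded function $s(x,y,z)$, define a kernel of order $D+1$ by
\begin{equation}\label{gs}
g_s(o_0,\ldots,o_D)=\frac1{D!}\,\det\{\psi(z_i)\T\}_{i=1}^D\;\det\{s(x_i,y_0,z_0),\ \psi(z_i)\T\}_{i=0}^D,
\end{equation}
where the braces display the $i$th row of each matrix. From the first $\lfloor n^{1/2}\rfloor$ observations, compute estimators $\wh F(x\mid z)$, $\wh V(y,z)$ and $\wh W(z)$ with values in the unit cubes. Put $\wh s_j=e_j(\wh F,\wh V,\wh W)$. Apply the procedure above to $\wh g_j=g_{\wh s_j}$, and define
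\[
T_n=\sum_j\lambda_jN_j^2 .
\]

\noindent\textit{Condition} 3. The conditional distribution functions defining $(U,V,W)$ are continuous, and $\Gamma=E\{\psi(Z)\psi(Z)\T\}$ is nonsingular. For a new observation,
\[
\sup_x|\wh F(x\mid Z)-F_{X\mid Z}(x\mid Z)|+\|\wh V(Y,Z)-V\|+\|\wh W(Z)-W\|\to0\quad\text{in probability.}
\]

For scalar $Y$ and $Z$, nearest neighbor estimators and the empirical distribution function provide this convergence without any smoothness in $z$ \citep{stone}.

\begin{theorem}\label{omnibus}
(1) Under every law satisfying $H_0$ and (\ref{linear}), and for every $n$, $T_n$ is distributed exactly as $\sum_j\lambda_j\chi_j^2(1)$, where the chi-square variables are independent.

(2) If such a law also satisfies Condition 3, then $T_n-T_n^{\rm or}\to0$ in probability, under this law and under every sequence of alternatives contiguous to it.

(3) Under any fixed law that satisfies Condition 3 and violates $H_0$, $T_n\to\infty$ in probability.
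\end{theorem}

Up to their normalizing constant, the law in part (1) is the limit in Theorem 2 of \citet{cai} when all variables are scalar. Part (1) assumes nothing about the law of $Y$ given $Z$, the law of $Z$, or the quality of the estimators.

\section{Extensions}

\subsection{Multivariate continuous data}

The characterization extends to random vectors and to nonconvex models, provided that the model is closed under coarsening.

\medskip
\noindent\textit{Condition} $1'$. The variable $X$ takes values in $\R^p$. Any two members of $\cM$ are joined by a path in $\cM$ along which $\Pr(X\in A\mid Z=z)$ is real analytic, for every $z$ and every rectangle $A$. Moreover, $\sum_j\Pr_f(X\in A_j\mid Z=z)\,r_j(x)$ belongs to $\cM$ whenever $f\in\cM$, the $A_j$ form a finite partition of $\R^p$ into rectangles with nonempty interiors, and the $r_j$ are positive densities.

\begin{theorem}\label{multi}
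Theorem \ref{main} remains true when each of the two models satisfies any one of Conditions 1, $1'$ and 2.
\end{theorem}

An example is the latent class model $f(x\mid z)=\sum_{l=1}^{D}\gamma_l(z)r_l(x)$, with unknown weights and unknown positive components. The indicators of $D+1$ disjoint rectangles span a linear restriction. This model thus has a nontrivial exact test, although the weights may depend arbitrarily on $z$.

\subsection{Binary regression}

Let $\nu$ be absolutely continuous with compact support $\mathcal Z$. Let $G$ be a real analytic function from an open interval $I$ to $(0,1)$. Consider
\begin{equation}\label{glm}
\Pr(X=1\mid Z=z)=G(\theta_0+\theta\T z),\qquad(\theta_0,\theta)\in\Theta,
\end{equation}
where $\Theta$ is a nonempty open convex set on which $\theta_0+\theta\T z\in I$ for all $z\in\mathcal Z$.

\begin{theorem}\label{link}
Let $\cM$ be the model (\ref{glm}), and let $\cN$ contain all positive conditional densities.

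(1) If $G$ is not a rational function, then $\cM$ is complete and every exact test is trivial, for every $n$.

(2) If $G$ is rational, then $\cM$ satisfies a linear restriction. Let $P_0\in\cP_0$ have $\theta\ne0$, and let $s$ be a nonzero bounded function with $E_{P_0}(s\mid X,Z)=E_{P_0}(s\mid Y,Z)=0$. Then there are exact tests that attain the limiting Neyman--Pearson power against $dP_n=(1+n^{-1/2}s)\,dP_0$.
\end{theorem}

The logit, probit, complementary log-log and log links fall under part (1). The linear probability and linear odds models fall under part (2). In the linear probability model with distinct covariate values, the likelihood function determines the responses. Its efficient exact tests therefore cannot come from conditioning on a sufficient statistic.

\section{Application to Causal Discovery}

Let $X_1,\ldots,X_p$ be real variables, with $p$ fixed. For each directed acyclic graph $\cG$, fix a topological order and, for each node, a bounded vector $\psi$ of functions of its parents. Let $\cP_\cG$ consist of the laws that are Markov with respect to $\cG$ and satisfy (\ref{linear}) at every node.

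For each node, form the kernels $g_{\wh s_j}$ with $X$ the node, $Z$ its parents and $Y$ its other predecessors, if it has any. Add dummy arguments so that all kernels have the same order, and arrange them in one sequence. Apply the procedure of Section 2.2, and put $T_\cG=\sum_j2^{-j}N_j^2$. Let $c_\alpha$ be the upper $\alpha$ quantile of $\sum_j2^{-j}\chi_j^2(1)$.

\begin{corollary}\label{dag}
If $P\in\cP_\cG$, then the set $\{\cG':T_{\cG'}\le c_\alpha\}$ contains $\cG$ with probability exactly $1-\alpha$, for every $n$. A graph $\cG'$ with respect to which $P$ is not Markov is excluded with probability tending to one, provided that Condition 3 holds for the triples used for $\cG'$.
\end{corollary}

Neither statement requires faithfulness.

\section{Discussions}

For the models considered here, a single algebraic property decides whether an exactly distribution free test exists. At regular null laws, the same property yields tests with no first order loss of power in the directions it covers.

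The scope of these results has four limits. First, the negative results concern tests of constant size and unbiased tests. They do not exclude conservative or approximately calibrated tests. Second, they use the fact that the density of $Z$ is unknown. Third, the necessity of a linear restriction is proved only under Conditions 1, $1'$ and 2. Location regression models for a continuous response, for example, lie outside these conditions. Fourth, Theorem \ref{calibration} is a theoretical construction. Its level is exact for all $n$, but $K$ grows very slowly, and we make no claim about its power at moderate sample sizes. A practical version, and the attainable power at null laws that are not regular, remain open.

\section{Technical Proofs}

We use two elementary facts repeatedly. The left side of (\ref{annihilator}) is a continuous homogeneous polynomial map from $L^1(dx\,d\nu)$ to $L^1(\nu^n)$. Also, products of positive densities span a dense subspace of $L^1$ on a product space.

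\subsection{Proof of Proposition \ref{prop}}

Let $\phi$ be exact. Averaging over permutations of the observations does not change its expectations, so we may assume that $\phi$ is symmetric. Put $g=\phi-\alpha$. For fixed $f\in\cM$ and $q\in\cN$, let $\bar g(z_1,\ldots,z_n)$ be the integral of $g$ against $\prod_if(x_i\mid z_i)q(y_i\mid z_i)$. This function is bounded and symmetric, and $\int\bar g\prod_i\pi(z_i)\,d\nu^n=0$ for every density $\pi$.

Substitute $\pi=\sum_ic_i\pi_i$. The resulting homogeneous polynomial in $c$ vanishes on the simplex, and hence identically. Its coefficient of $c_1\cdots c_n$ gives $\int\bar g\prod_i\pi_i(z_i)\,d\nu^n=0$ for all densities $\pi_i$. Thus $\bar g=0$ almost everywhere.

It follows that, for each $q$, the function $\int g\prod_iq(y_i\mid z_i)\,dy_i$ annihilates $\cM$, and so vanishes. Consequently, for any densities $r_1,\ldots,r_n$, the function $\int g\prod_ir_i(x_i)\,dx_i$ annihilates $\cN$, and so vanishes. Hence $g=0$ almost everywhere.

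For the second statement, take disjoint sets $E_1,\ldots,E_n$ and positive densities $r_i$, and let $f(\cdot\mid z)=r_i$ for $z\in E_i$. Varying the $r_i$ shows that an annihilator vanishes almost everywhere over $E_1\times\cdots\times E_n$. Countably many such products cover all tuples with distinct entries, and these have full measure when $\nu$ has no atoms. \eop

\subsection{Proof of Theorems \ref{main} and \ref{real}}

\textit{Step 1: a restriction gives a nontrivial test.}
By symmetry, suppose that $\cM$ satisfies the restriction. Replace $\cH$ by a subspace of least dimension that still defines a restriction, and call this dimension $d$. For some $f\in\cM$, the functions $w\in\cH$ with $E_f(w\mid Z)=0$ form a line. Otherwise any hyperplane of $\cH$ would contain a nonzero such function for every $f$, contradicting minimality.

Let $\varepsilon$ span the line, and extend it to a basis $w_1=\varepsilon,w_2,\ldots,w_d$. The functions $m_j=E_f(w_j\mid Z)$, $j\ge2$, are then linearly independent in $L^2(\nu)$. Fix $q\in\cN$ and a set $A$ that, like its complement, has positive measure. Put $h(y,z)=\ind(y\in A)-\Pr_q(Y\in A\mid Z=z)$. In (\ref{det}), take $a_1=h$ and $a_j=m_j$ for $j\ge2$.

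Let $Q$ have density $fq(1+\gamma\varepsilon h)$, with $\gamma>0$ small. Its conditional margins are $f$ and $q$. Since the rows in (\ref{det}) are independent, $E_Qg=\det M$, where $M_{ij}=E_Q(a_iw_j)$. We have $M_{11}=\gamma\int\varepsilon^2h^2fq>0$ and $M_{i1}=0$ for $i\ge2$. The block with $i,j\ge2$ is the Gram matrix of the $m_j$. Therefore $E_Qg>0$, which proves Theorem \ref{main}(2).

Note also that $\det\{w_j(x_i,z_i)\}$ is an annihilator. It is nonzero, because its second moment under $f\,d\nu$ is $d!$ times the Gram determinant of $w_1,\ldots,w_d$. So a model with a restriction is incomplete. By Proposition \ref{prop}, Theorem \ref{main}(1) follows once we prove the converse under each condition.

\medskip
\noindent\textit{Step 2: the converse under Condition 2.}
Let $g$ be a nonzero annihilator of the least possible order $n$. If $n=1$, take $\cH$ to be the span of $g$. Suppose that $n>1$.

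Choose a countable set $\cM_0$ that is dense in $\cM$ in $L^1(dx\,d\nu)$. Fix an analytic path between each ordered pair of its members. Let $\cM_1$ be the countable set of points of these paths at rational times. For $z'=(z_1,\ldots,z_{n-1})$, define
\[
w_{f,z'}(x,z)=\sum_{x_1,\ldots,x_{n-1}}g(x_1,z_1,\ldots,x_{n-1},z_{n-1},x,z)\prod_{i<n}f(x_i\mid z_i).
\]
By Fubini's theorem, for almost every $z'$,
\begin{equation}\label{anchor}
E_f(w_{f,z'}\mid Z)=0\quad\text{for all }f\in\cM_1 .
\end{equation}

We claim that some $f^*\in\cM_0$ has $w_{f^*,z'}\ne0$ for a set of $z'$ of positive measure. Suppose not. Integrating $g$ in its last pair of arguments against any bounded function would then give an annihilator of $\cM_0$ of order $n-1$. By continuity it would annihilate $\cM$, and by minimality it would vanish. This would force $g=0$.

Fix $z'$ satisfying (\ref{anchor}) and $w_{f^*,z'}\ne0$. Let $\cH$ be the span of the finitely many sections $g(x_1,z_1,\ldots,x_{n-1},z_{n-1},\cdot,\cdot)$. Let $\mathcal S$ be the set of $f\in\cM$ for which some nonzero $w\in\cH$ has $E_f(w\mid Z)=0$. The unit sphere of $\cH$ is compact, so $\mathcal S$ is closed in $\cM$.

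For $f\in\cM_0$, consider the path $(f_t)$ from $f^*$ to $f$. The map $t\mapsto w_{f_t,z'}\in\cH$ is analytic and nonzero at $t=0$, so it has finitely many zeros. By (\ref{anchor}), $f_t\in\mathcal S$ for rational $t$ arbitrarily close to $1$. Since $f_t\to f$ in $L^1$, we get $f\in\mathcal S$. Thus $\mathcal S$ contains $\cM_0$, and hence equals $\cM$.

\medskip
\noindent\textit{Step 3: the converse under Condition 1.}
Let $\mathcal V=\{F_f(c\mid\cdot):c\in\R,\ f\in\cM\}$. Suppose first that $\mathcal V$ spans a finite dimensional space on a set $E$ with $\nu(E)>0$. Then the functions $\ind_E(z)\{\ind(x\le0)-F_f(0\mid z)\}$ are nonzero, have conditional mean zero under $f$, and lie in a finite dimensional space. So $\cM$ satisfies a restriction. To finish both theorems, we assume that there is no such $E$ and show that $\cM$ is complete.

Let $g$ be an annihilator of order $n$, and let $\mathcal L$ be the closed affine hull of $\cM$ in $L^1(dx\,d\nu)$. A polynomial that vanishes on a convex set vanishes on its affine hull. Hence (\ref{annihilator}) holds for all $f\in\mathcal L$. We claim that
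\begin{equation}\label{hull}
v(z)r(x)+\{1-v(z)\}r'(x)\in\mathcal L\quad\text{for all $v\in\mathcal V$ and all densities $r,r'$.}
\end{equation}

Let $v=F_f(c\mid\cdot)$. Suppose first that $r$ and $r'$ have compact supports, with that of $r$ strictly to the left. Draw $a\sim r$ and $b\sim r'$ independently, and put
\[
T_t(x)=a\{1-\Lambda_t(x)\}+b\Lambda_t(x)+tx,\qquad \Lambda_t(x)=[1+\exp\{-(x-c)/t\}]^{-1},\quad t>0 .
\]
Each $T_t$ is an increasing diffeomorphism. The conditional density of $T_t(X)$, averaged over $(a,b)$, therefore lies in the closed convex hull of $\cM$. Translation and dilation are continuous in $L^1$. So, as $t\to0$, the law of $T_t(x)$ converges in total variation to $r$ if $x<c$, and to $r'$ if $x>c$. Dominated convergence gives (\ref{hull}) for this pair.

Now keep $r'$ far to the right and subtract two instances. This shows that $v(r_1-r_2)$ is a direction of $\mathcal L$ for all compactly supported densities $r_1,r_2$, and by closure for all densities. The same holds for $(1-v)(r_1-r_2)$. This proves (\ref{hull}) in general. In particular, for $v_1,\ldots,v_n\in\mathcal V$, densities $r_0,\ldots,r_n$ and real numbers $t_{li}$,
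\begin{equation}\label{interpolate}
r_0(x)+\sum_{l,i=1}^nt_{li}\,v_l(z)\{r_i(x)-r_0(x)\}\in\mathcal L .
\end{equation}

Let $\mathcal V_0$ be a countable dense subset of $\mathcal V$ in $L^1(\nu)$. Finite dimensional spaces are closed, so $\mathcal V_0$ also spans an infinite dimensional space on every set of positive measure. We show by induction that, for almost every $(z_1,\ldots,z_n)$, some $v_1,\ldots,v_n\in\mathcal V_0$ make the matrix $\{v_l(z_j)\}$ invertible. Suppose that $v_1,\ldots,v_{n-1}$ have been found for $z_1,\ldots,z_{n-1}$. Consider the set of $z_n$ for which every choice of $v_n$ gives a zero determinant. Expanding the determinant shows that, on this set, each $v\in\mathcal V_0$ is a fixed linear combination of $v_1,\ldots,v_{n-1}$. The set is therefore null.

Fix $r_0,\ldots,r_n$. Outside one null set of $(z_1,\ldots,z_n)$, the identity (\ref{annihilator}) holds for all functions (\ref{interpolate}) with $v_l\in\mathcal V_0$ and rational $t_{li}$. By continuity it holds there for all real $t_{li}$. Choose the $v_l$ and $t_{li}$ so that $\sum_lt_{li}v_l(z_j)=\ind(i=j)$. The function (\ref{interpolate}) then equals $r_j$ at $z_j$. Hence $\int g\prod_jr_j(x_j)\,dx_j=0$ almost everywhere. The $r_j$ were arbitrary, so $g=0$. \eop

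\subsection{Proof of Theorem \ref{calibration}}

\textit{The probability vector.}
On the convex set $0\preceq Q\preceq(1+\delta)I$, the covariance matrix defining $u_l$ is at least $\delta I$. The derivatives of $u_l$ up to third order are therefore bounded there by constants depending only on $K$. By the heat equation, the derivative of $u_l$ in $Q$ in the direction $\xi\xi\T$ is $-\xi\T\nabla_s^2u_l\,\xi/2$. So the second derivative of $t\mapsto u_l(s+t\xi,Q+t^2\xi\xi\T)$ vanishes at $t=0$. Taylor's theorem gives a constant $c_K$ such that
\begin{equation}\label{taylor}
|u_l(s+\xi,Q+\xi\xi\T)-u_l(s,Q)-\nabla_su_l(s,Q)\T\xi|\le c_K\|\xi\|^3
\end{equation}
whenever $\|\xi\|\le1$, $Q\succeq0$ and $Q+\xi\xi\T\preceq(1+\delta)I$.

We have $\|\eta_b\|^2\le K^3k$ and $\|R^{-1}\|^2\le K$, so $\|\xi_b\|\le\tau$. By (\ref{chooseK}), $Q_{b^*}\preceq(1+\delta)I$, and hence $\sum_{b\le b^*}\|\xi_b\|^3\le2K\tau$. Sum (\ref{taylor}) over $b\le b^*$ and use $u_l(0,0)=1/L$. The total error is at most $2Kc_K\tau\le\delta/L$, so
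\begin{equation}\label{dominate}
p_l\ge(1-\delta)\{u_l(S_{b^*},Q_{b^*})-\delta/L\}+\delta/L\ge(1-\delta)\,u_l(S_{b^*},Q_{b^*}).
\end{equation}
Also $\sum_lp_l=1$, because $\sum_lu_l=1$.

\medskip
\noindent\textit{Part (1).}
Condition on the observations used to choose the kernels and $R$. Under $P\in\cP$, the $\xi_b$ are independent, bounded and centered. The event $\{b\le b^*\}$ is determined by $\xi_1,\ldots,\xi_{b-1}$. Hence $E_Pp_l=1/L$, and the label $l$ is exactly uniform. The cells $(1+2\delta)^{-1/2}C_l$ have equal standard normal probability, so $(N_1,\ldots,N_K)\sim N(0,I)$.

\medskip
\noindent\textit{A representation under any law.}
Let $\Sigma$ be the expectation of $\eta\eta\T$ given the chosen kernels, and let $\wt\Sigma=B^{-1}\sum_b\eta_b\eta_b\T$. The expected Frobenius norms of $\wh\Sigma-\Sigma$ and $\wt\Sigma-\Sigma$ are at most $K^3kB_0^{-1/2}$, which is $o(\delta)$. With probability tending to one, therefore, $\wt\Sigma\preceq\wh\Sigma+\delta I$. On that event $Q_B=R^{-1}\wt\Sigma(R^{-1})\T\preceq I$, and $b^*=B$.

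Given the data, let $\zeta\sim N\{0,(1+2\delta)I-Q_{b^*}\}$. By (\ref{dominate}), we can couple the draws so that $C_l$ contains $S_{b^*}+\zeta$ with probability at least $1-\delta$. Thus, with probability tending to one,
\begin{equation}\label{couple}
\big|\Phi(N_j)-\Phi\{(1+2\delta)^{-1/2}(S_{B,j}+\zeta_j)\}\big|\le\delta\quad\text{for all }j\le K .
\end{equation}

\noindent\textit{Part (2).}
With probability tending to one, none of the first $J$ kernels is replaced by zero. By the decomposition of \citet{hoeffding48}, the $j$th coordinate of $\eta_b$ is $k^{-1/2}\sum_iD_P\wh g_j(O_i)$, summed over the block, plus a centered remainder of variance $O(K^2/k)$. The blocks are independent given the kernels, and $kB/n\to1$. Hence
\[
B^{-1/2}\sum_b\eta_{b,j}=n^{-1/2}\sum_{i=1}^ns_j(O_i)+o_P(1),\qquad j\le J .
\]
Moreover, the leading $J\times J$ blocks of $\Sigma$, $\wh\Sigma$ and $\wt\Sigma$ converge in probability to the Gram matrix of $s_1,\ldots,s_J$. Since $R$ is lower triangular, its leading block converges to the Cholesky factor of that matrix. It follows that $S_{B,j}=n^{-1/2}\sum_i\wt s_j(O_i)+o_P(1)$ and $(Q_B)_{jj}\to1$ for $j\le J$. So $\zeta_j\to0$ in probability, and (\ref{couple}) gives the claim.

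\medskip
\noindent\textit{Part (3).}
Let $\mu\ne0$ be the limit. By Chebyshev's inequality, $|B^{-1}\sum_b\eta_{b,j}|\ge k^{1/2}|\mu|/2$ with probability tending to one. On the other hand,
\[
B^{-1/2}\sum_b\eta_{b,j}=\sum_{i\le j}R_{ji}S_{B,i},\qquad \sum_{i\le j}R_{ji}^2=\wh\Sigma_{jj}+\delta\le2K^2k .
\]
By the Cauchy--Schwarz inequality, $\sum_{i\le j}S_{B,i}^2\ge\mu^2B/(8K^2)\to\infty$ on that event. The $\zeta_i$ are bounded in probability, so (\ref{couple}) gives the claim. \eop

\subsection{Proof of Theorem \ref{power}}

Extend $w_1=\varepsilon$ to a basis of $\cH$, and put $m_j=E_{P_0}(w_j\mid Z)$. By regularity, $m_2,\ldots,m_d$ have a Gram determinant $c>0$ under $P_0$; for $d=1$ set $c=1$. Let $g$ be the kernel (\ref{det}) with $a_1=h$ and $a_j=m_j$ for $j\ge2$. It is a null kernel for $\cP_0$, whatever $\cN$ is.

Expanding the determinant along each row gives $D_{P_0}g=\sum_{i,j}a_iw_j\,\mathrm{cof}_{ij}(M)$, where $M_{ij}=E_{P_0}(a_iw_j)$ and $\mathrm{cof}_{ij}$ denotes the cofactor. The first row and the first column of $M$ vanish. So the only nonzero cofactor is $\mathrm{cof}_{11}(M)=c$, and $D_{P_0}g=c\,\varepsilon h$.

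Apply Theorem \ref{calibration} with $\wh g_1=g$ and all other kernels zero, and reject when $N_1>z_\alpha$. This test is exact. Under $P_0$, we have $N_1=\sigma^{-1}n^{-1/2}\sum_i(\varepsilon h)(O_i)+o_P(1)$. A Taylor expansion shows that the log likelihood ratio of $P_n^n$ to $P_0^n$ is $\sigma N_1-\sigma^2/2+o_P(1)$. By Le Cam's third lemma \citep[Example 6.7]{vaart}, $N_1$ converges in law to $N(\sigma,1)$ under $P_n$. The same expansion shows that the likelihood ratio test has the same limiting power. \eop

\subsection{Proof of Theorem \ref{omnibus} and Corollary \ref{dag}}

Suppose that $H_0$ and (\ref{linear}) hold, and let $s$ be bounded. Given $(Y_0,Z_0,\ldots,Z_D)$, the variable $s(X_i,Y_0,Z_0)$ has mean $\psi(Z_i)\T\beta$ for every $i=0,\ldots,D$, where $\beta_r=\int s(x,Y_0,Z_0)\,\mu_r(dx)$. The first column of the second matrix in (\ref{gs}) thus has a conditional mean in the span of the other columns. So $g_s$ is a null kernel, and part (1) follows from Theorem \ref{calibration}(1).

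Now let $P$ be any law satisfying Condition 3. Put $s=s_j=e_j\{F_{X\mid Z}(x\mid z),V(y,z),W(z)\}$. Because $e_j$ is an eigenfunction of $H$ with $\lambda_j>0$, it integrates to zero in $u$ and in $v$ separately. Given $Z$, each of $U$ and $V$ is uniform. Hence
\begin{equation}\label{center}
E\{s(x,Y,Z)\mid Z\}=0\ \text{ for all }x,\qquad \int s(x,y,z)\,dF_{X\mid Z}(x\mid z)=0 .
\end{equation}
The bounds $M_j$ can be taken independent of $n$. By Condition 3, the uniform continuity of $e_j$ and bounded convergence, $g_{\wh s_j}\to g_{s_j}$ in $L^2(P^{D+1})$ in probability.

Let $\Delta=\det\{\psi(z_i)\T\}_{i=1}^D$. Let $\Delta_r$ be the same determinant with its $r$th column replaced by $\{s(x_i,y_0,z_0)\}_{i=1}^D$. Expansion along row $0$ gives
\[
D!\,g_s=s(o_0)\Delta^2-\sum_r\psi_r(z_0)\Delta\Delta_r .
\]
By the first identity in (\ref{center}), the sum over $r$ integrates to zero in $o_0$. Also $E\Delta^2=D!\det\Gamma$, by the Cauchy--Binet formula. Therefore
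\[
E_Pg_{s_j}=\det(\Gamma)\,Ee_j(U,V,W).
\]
If $H_0$ fails, then $\rho>0$ and this is nonzero for some $j$. Part (3) follows from Theorem \ref{calibration}(3).

Under $H_0$ and (\ref{linear}), we have $Es=0$, so $E(g_s\mid O_1,\ldots,O_D)=0$. Given $O_0$, the Cauchy--Binet formula and Cramer's rule give $E(\Delta\Delta_r\mid O_0)=D!\det(\Gamma)\beta_r$. The second identity in (\ref{center}) says that $\psi(Z_0)\T\beta=0$. Hence $D_Pg_{s_j}=\det(\Gamma)s_j$.

Under $H_0$ the vector $(U,V,W)$ is uniform, so the $s_j$ are centered and orthonormal. Theorem \ref{calibration}(2) gives $N_j=n^{-1/2}\sum_is_j(O_i)+o_P(1)$ for every $j$. Furthermore, $T_n^{\rm or}=\sum_j\lambda_j\{n^{-1/2}\sum_is_j(O_i)\}^2$. In both $T_n$ and $T_n^{\rm or}$, the terms with $j>J$ have total expectation $\sum_{j>J}\lambda_j$. Letting $n\to\infty$ and then $J\to\infty$ proves part (2) under the null law. Contiguity transfers it to the alternatives.

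For the corollary, a law is Markov with respect to $\cG$ if and only if each node is independent of its other predecessors given its parents. All kernels used for $\cG$ are thus null kernels for $\cP_\cG$, and Theorem \ref{calibration}(1) gives the coverage. If $P$ is not Markov with respect to $\cG'$, one of these independences fails. As above, some kernel then has a nonzero limiting mean, and Theorem \ref{calibration}(3) gives $T_{\cG'}\to\infty$ in probability. \eop

\subsection{Proof of Theorem \ref{multi}}

It suffices to show that an incomplete model satisfying Condition $1'$ has a linear restriction. Let $g$ be a nonzero annihilator of order $n$. There are positive densities $r_1,\ldots,r_n$ such that $\int g\prod_ir_i(x_i)\,dx_i$ is not almost everywhere zero.

Partition $\R^p$ into rectangles $A_1,\ldots,A_n$ with nonempty interiors. Let $\cM'$ be the model induced for the index of the rectangle containing $X$. It satisfies Condition 2. By closure under coarsening,
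\[
g'(j_1,z_1,\ldots,j_n,z_n)=\int g(x_1,z_1,\ldots,x_n,z_n)\prod_ir_{j_i}(x_i)\,dx_i
\]
annihilates $\cM'$. It is nonzero at $(j_1,\ldots,j_n)=(1,\ldots,n)$. By Step 2 of Section 6.2, $\cM'$ satisfies a linear restriction. Viewed as functions of $x$ that are constant on each $A_j$, its elements define a linear restriction for $\cM$. \eop

\subsection{Proof of Theorem \ref{link}}

\textit{Part (1).}
Suppose that $\cM$ has a nonzero annihilator of order $n$. We show that $G$ is rational; Proposition \ref{prop} then gives the claim.

For a set of $(z_1,\ldots,z_n)$ of positive measure, (\ref{annihilator}) states that a nonzero polynomial of degree at most one in each variable vanishes at $\{G(\theta_0+\theta\T z_i)\}_{i\le n}$, for all rational points of $\Theta$. By continuity and analytic continuation, it vanishes on the open convex set of all $(\theta_0,\theta)$ that map $\mathcal Z$ into $I$.

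Fix $\theta_0\in I$ and put $\wt G(u)=G(\theta_0+u)$. Take $\theta=(t,0,\ldots,0)\T$ with $t$ small, and let $s_i$ be the first coordinate of $z_i$. The $2^n$ power series
\[
\prod_{i\in A}\wt G(ts_i),\qquad A\subset\{1,\ldots,n\},
\]
in $t$ are then linearly dependent for a set of $s=(s_1,\ldots,s_n)$ that is not Lebesgue null. Their coefficients are polynomials in $s$. So all minors of order $2^n$ of the coefficient matrix vanish identically in $s$, and the series are linearly dependent over the field $\R(s)$. Clearing denominators gives polynomials $c_A$, not all zero, with
\begin{equation}\label{relation}
\sum_Ac_A(s)\prod_{i\in A}\wt G(ts_i)=0 .
\end{equation}

Take the least $n$ for which such a relation exists; it is at least one. Write (\ref{relation}) as $P_1\wt G(ts_n)+P_2=0$. Here $P_1$ and $P_2$ are polynomials in $s_n$ whose coefficients are analytic in $(s_1,\ldots,s_{n-1},t)$ near the origin. If $P_1$ vanished identically, so would $P_2$. One of their coefficients would then give a nontrivial relation with $n-1$ variables, contradicting minimality.

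We can therefore fix $(s_1,\ldots,s_{n-1},t)$, with $t\ne0$, at which $P_1$ is a nonzero polynomial in $s_n$. Then $\wt G(ts_n)=-P_2/P_1$ for all but finitely many small $s_n$. By analyticity, $G$ is rational on $I$.

\medskip
\noindent\textit{Part (2).}
Write $G=G_1/G_2$ with coprime polynomials, so that $G_2$ has no zero in $I$. Let $\ell(z)=\theta_0+\theta\T z$. Let $\cH$ consist of the functions $x\,b(z)-a(z)$, where $a$ and $b$ are polynomials of degrees at most $\deg G_1$ and $\deg G_2$. It contains $\varepsilon=xG_2(\ell)-G_1(\ell)$, which is nonzero and has conditional mean zero. So $\cH$ is a linear restriction.

Let $\theta\ne0$, and suppose that $xb-a\in\cH$ has conditional mean zero under $P_0$. Then $bG_1(\ell)=aG_2(\ell)$ on a set of positive Lebesgue measure, and hence identically. B\'ezout's identity shows that $G_1(\ell)$ and $G_2(\ell)$ are coprime, so $G_2(\ell)$ divides $b$. Since $\deg G_2(\ell)=\deg G_2$, the quotient is constant. Thus $xb-a$ is a multiple of $\varepsilon$, and $P_0$ is regular.

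Finally, $E_{P_0}(s\mid Y,Z)=0$ gives $s=\{x-G(\ell)\}\{s(1,y,z)-s(0,y,z)\}$. That is, $s=\varepsilon h$ with $h=\{s(1,y,z)-s(0,y,z)\}/G_2(\ell)$. The function $h$ is bounded because $\mathcal Z$ is compact. It satisfies $E_{P_0}(h\mid Z)=0$ because $E_{P_0}(s\mid X,Z)=0$. Theorem \ref{power} completes the proof. \eop

\end{document}
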